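# Every Normed Space Carries a Radially Nonconstant Lipschitz Function

Claude

*Autonomous unpublished manuscript*

**Abstract.** A function is radially nonconstant if it is constant on no line segment. Aussel showed that this hypothesis can replace continuity when pseudoconvex and quasiconvex functions are compared. We ask on which spaces it can be satisfied. For lower semicontinuous quasiconvex functions, it can be satisfied exactly on the spaces with a strictly convex renorm. Our main result is that this obstruction disappears for Lipschitz functions. Every real normed space, including $\ell_\infty/c_0$, carries a Lipschitz function whose derivative along each line is nonzero almost everywhere. Moreover, on every real normed space, a generic 1-Lipschitz function is monotone along no nonconstant $C^1$ path. Both proofs use a sequence of Lipschitz functions, available in every normed space, which jointly imitates a strictly pseudoconvex function.

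**Key Words.** Nonsmooth analysis, radially nonconstant functions, quasiconvexity, pseudoconvexity, strictly convex renorm, generic Lipschitz functions.

## 1. Preliminaries

In what follows, $X\neq\{0\}$ is a real normed space and all segments are nondegenerate. A function on $X$ is *radially nonconstant* (r.n.c.) if there is no segment on which it is constant. Diewert (Ref. 1) noticed that this property turns quasiconvexity into strict quasiconvexity. In Section 5 of Ref. 2, Aussel used it as a substitute for continuity in the study of lower semicontinuous (l.s.c.) pseudoconvex functions.

For the Clarke–Rockafellar subdifferential, Aussel's results hold in every Banach space. But it is not clear that their hypothesis can be met. A linear functional is constant along its kernel, and a norm is r.n.c. only if it is strictly convex. Some spaces have no strictly convex renorm, for instance $\ell_\infty(\Gamma)$ with $\Gamma$ uncountable (Day, Ref. 3) and $\ell_\infty/c_0$ (Bourgain, Ref. 4). This leads to the following question.

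*On which spaces do radially nonconstant functions exist, and how regular can they be?*

The answer has three parts.

**(A)** An l.s.c., r.n.c., quasiconvex function exists on $X$ if and only if $X$ has a strictly convex renorm (Theorem 2.1).

**(B)** Every $X$ carries a Lipschitz function with nonzero derivative almost everywhere on each line. Adding any nonzero multiple of it to any real-valued convex function gives a function whose derivative has the same property (Theorem 4.1 and Corollary 4.1).

**(C)** On every $X$, a generic 1-Lipschitz function is r.n.c., and is even monotone along no nonconstant $C^1$ path (Theorem 5.1).

Part (A) is a routine renorming argument; much finer characterizations of strictly convex renormability are given in Refs. 5–6. The contribution of this paper is (B) and (C). We know of no earlier example of an r.n.c. Lipschitz function on a space without a strictly convex renorm.

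Two earlier genericity theorems are close to (C). Borwein and Wang (Ref. 7) proved that the Clarke subdifferential of a generic 1-Lipschitz function on a separable Banach space is the dual unit ball at every point, and Borwein, Moors, and Wang (Ref. 8) extended this to all Banach spaces. Since the Clarke derivative involves neighboring parallel lines, this conclusion does not control the function on a prescribed segment. Levin (Ref. 9) proved that the fibers of a generic continuous function on a compact metric space contain no arcs. In dimension at least two, no Lipschitz function has this last property; see Section 6.

As in Ref. 2, $\partial$ denotes an abstract subdifferential in the sense of Ref. 10 which is contained in the Clarke–Rockafellar subdifferential $\partial^{CR}$ or in the upper Dini subdifferential $\partial^{D+}$. On l.s.c. convex functions, it agrees with the subdifferential of convex analysis. A function $f$ is *pseudoconvex* if
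$$\exists x^*\in\partial f(x):\ \langle x^*,y-x\rangle\ge0\ \Rightarrow\ f(x)\le f(y).$$
It is *strictly pseudoconvex* if the last inequality is strict for $y\ne x$. We shall use the following result. Its renorming assumption holds in every Banach space when $\partial=\partial^{CR}$.

**Proposition 1.1.** See Ref. 2, Corollary 5.1. If $X$ is a Banach space with a $\partial$-smooth renorm, then an l.s.c. function $f:X\to\mathbb R\cup\{+\infty\}$ which is r.n.c. and pseudoconvex is quasiconvex.

For a Lipschitz function $u$, the Clarke derivative is
$$u^\circ(x;v)=\limsup_{x'\to x,\ t\searrow0}\,[u(x'+tv)-u(x')]/t .$$
A *line* is a map $\ell(t)=x+tv$ with $\|v\|=1$. We write $u_\ell=u\circ\ell$, and $u_\ell'$ for its right derivative. If these right derivatives exist everywhere, we set
$$V(u)=\sup_\ell\ \operatorname{Var}(u'_\ell,[0,1]),$$
where Var is the total variation. A convex 1-Lipschitz function satisfies $V(u)\le2$.

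**Definition 1.1.** We denote by $\mathcal A$ the vector space of bounded Lipschitz functions $u:X\to\mathbb R$ for which $V(u)$ is defined and finite.

**Lemma 1.1.** Let $\Theta\in C^2(\mathbb R^k)$ be bounded by $M$, together with its first and second partial derivatives. Let $q_1,\dots,q_k$ be 1-Lipschitz functions with $V(q_i)<\infty$. Then $u=\Theta(q_1,\dots,q_k)$ belongs to $\mathcal A$, is $kM$-Lipschitz, and satisfies
$$V(u)\le k^2M+M\sum_iV(q_i).$$

**Proof.** Along a line, the right derivative of $u$ is $\sum_i\partial_i\Theta(q_1,\dots,q_k)\,q_i'$. In each term, the first factor is bounded by $M$ and is $kM$-Lipschitz. The second is bounded by $1$ and has variation at most $V(q_i)$ on $[0,1]$. □

## 2. Radially Nonconstant Quasiconvex Functions

We first determine the spaces in which the hypotheses of Proposition 1.1 can be satisfied.

**Lemma 2.1.** Let $(p_n)$ be a sequence of Lipschitz convex functions on $X$, and let $U$ be a nonempty open set. If $U$ contains no segment on which all the $p_n$ are constant, then $X$ has a strictly convex renorm.

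**Proof.** We may assume that $U$ contains the closed ball of center $0$ and radius $\rho>0$, and that each $p_n$ is 1-Lipschitz. Replace $p_n$ by $\max\{p_n-p_n(0)+\rho,0\}$. On the ball, this changes $p_n$ only by a constant. The function
$$F(x)=\|x\|^2+\sum_n2^{-n}\big[p_n(x)^2+p_n(-x)^2-2p_n(0)^2\big]$$
is even, convex, and continuous, with $F(0)=0$ and $F\ge\|\cdot\|^2$. Hence $\{F\le\rho^2\}$ is the unit ball of an equivalent norm and lies in $U$.

If its boundary contained a segment, $F$ would be constant there, so each convex function $p_n^2$ would be affine there. The square of a nonnegative convex function is affine on a segment only if the function is constant on it. This contradicts the hypothesis. □

**Theorem 2.1.** The following assertions are equivalent:

(i) $X$ has a strictly convex renorm;

(ii) there is an l.s.c., r.n.c., quasiconvex function $f:X\to\mathbb R\cup\{+\infty\}$;

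(iii) on some open ball of $X$, there is an r.n.c. function which is a difference of two continuous convex functions.

If $X$ is a Banach space with a $\partial$-smooth renorm, they are also equivalent to:

(iv) there is an l.s.c., r.n.c., pseudoconvex function $f:X\to\mathbb R\cup\{+\infty\}$.

**Proof.** A strictly convex equivalent norm has all the required properties, so (i) implies the other assertions.

(ii) ⇒ (i). Let $(p_n)$ be the distance functions to the nonempty sets $\{f\le q\}$, $q\in\mathbb Q$. If all the $p_n$ are constant on a segment, then each of these closed sets either contains the segment or misses it. So $f$ is constant on the segment, which is excluded. Lemma 2.1 applies.

(iii) ⇒ (i). The two convex functions are Lipschitz on a smaller ball, and their restrictions to it extend to Lipschitz convex functions on $X$. Lemma 2.1 applies to these extensions.

(iv) ⇒ (ii). This is Proposition 1.1. □

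On some spaces, even weak lower semicontinuity is incompatible with the r.n.c. property. The next proof adapts Day's argument (Ref. 3). We write $\ell^c_\infty(\Gamma)$ for the space of bounded, countably supported functions on $\Gamma$, with the supremum norm.

**Proposition 2.1.** If $\Gamma$ is uncountable, every weakly l.s.c. function $f:\ell^c_\infty(\Gamma)\to\mathbb R\cup\{+\infty\}$ is constant on some segment.

**Proof.** After composing with $\arctan$, we may assume that $f$ is bounded. For $\|x\|\le1$ and a countable set $A\supset\operatorname{supp}x$, put
$$Q(x,A)=\{x+w:\ \|w\|\le1,\ w=0\text{ on }A\}.$$
A continuous linear functional $x^*$ vanishes on all vectors which are zero on a suitable countable set. Indeed, take unit vectors $z_n$ with $\langle x^*,z_n\rangle\to\|x^*\|$, and take the union of their supports. If $w$ is zero on this union and $\|w\|\le1$, then $\|z_n\pm w\|\le1$, which forces $\langle x^*,w\rangle=0$.

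Start from $Q_1=Q(0,\emptyset)$. Given $Q_n=Q(x_n,A_n)$, choose $x_{n+1}\in Q_n$ with $f(x_{n+1})>\sup_{Q_n}f-1/n$. This inequality persists on a weak neighborhood of $x_{n+1}$. By the previous observation, it persists on $Q_{n+1}=Q(x_{n+1},A_{n+1})\subset Q_n$ for some countable $A_{n+1}\supset A_n\cup\operatorname{supp}x_{n+1}$.

Let $A=\bigcup_nA_n$, and let $x$ be equal to $x_n$ on each $A_n$ and to zero outside $A$. The set $Q(x,A)$ lies in every $Q_n$, so $f$ is constant on it. It contains a segment, since $A\neq\Gamma$. □

## 3. Substitute for Strict Pseudoconvexity

Let $f$ be strictly pseudoconvex, and let $x\ne y$ be labeled so that $f(y)\le f(x)$. Then $\langle x^*,y-x\rangle<0$ for every $x^*\in\partial f(x)$. Thus, of any two points, at least one sees the other in a direction of descent. We show that, in every normed space, a sequence of functions can do this jointly.

**Theorem 3.1.** On every real normed space $X$, there is a sequence of 1-Lipschitz functions $u_j\in\mathcal A$ with the following properties:

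(a) for any $x\neq y$, there is $j$ such that $u_j^\circ(x;y-x)<0$ or $u_j^\circ(y;x-y)<0$;

(b) for every line $\ell$ and every $t\in\mathbb R$, with at most one exception, there is $j$ such that $(u_j)_\ell'(t)\ne0$;

(c) for every nonconstant $C^1$ path $\gamma:[0,1]\to X$, there are $j$, $\sigma>0$, and a nondegenerate interval on which the difference quotients of $u_j\circ\gamma$ are all at least $\sigma$ or all at most $-\sigma$.

The way we obtain uniformly separated families from a well-ordering goes back to Stone (Ref. 11). Convex versions of it are familiar in renorming theory (Ref. 12). Here, we apply it repeatedly to a chain of subspaces, subtracting one vector at each step.

Let $(e_\alpha)_{\alpha<\kappa}$ be a well-ordering of $X$. For $\alpha\le\kappa$, put
$$X_\alpha=\operatorname{span}\{e_\beta:\beta<\alpha\},\qquad d_\alpha(x)=\operatorname{dist}(x,X_\alpha).$$
The functions $d_\alpha$ are convex and 1-Lipschitz, and they are nonincreasing in $\alpha$. We have $d_0=\|\cdot\|$, $d_\kappa=0$, and $d_\alpha=\inf_{\beta<\alpha}d_\beta$ when $\alpha$ is a limit ordinal.

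Consequently, if $\|z\|\ge r>0$, there is a unique ordinal $\alpha=\alpha_r(z)$ such that
$$d_{\alpha+1}(z)<r\le d_\alpha(z).$$
Since $X_{\alpha+1}=X_\alpha+\mathbb Re_\alpha$, there is also $\lambda\in\mathbb Q$ with $d_\alpha(z-\lambda e_\alpha)<r$.

**Definition 3.1.** A *code* is a finite list
$$C=(r;\alpha_1,\dots,\alpha_k;\lambda_1,\dots,\lambda_k),$$
where $k\ge1$, $r$ is a positive rational, $\alpha_i<\kappa$, and $\lambda_i\in\mathbb Q$. We associate with it the points and the convex function
$$c_0=0,\qquad c_i=c_{i-1}+\lambda_ie_{\alpha_i},\qquad p_C(x)=d_{\alpha_k}(x-c_k).$$
A point $x$ *obeys* $C$ if
$$d_{\alpha_i+1}(x-c_{i-1})<r\le d_{\alpha_i}(x-c_{i-1}),\qquad i=1,\dots,k.$$

Note that obeying $C$ does not depend on the last coefficient $\lambda_k$, whereas $p_C$ does.

**Lemma 3.1.** Any two distinct points can be labeled $x,y$ in such a way that, for some code $C$, the point $x$ obeys $C$ and $p_C(y)<p_C(x)$.

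**Proof.** Suppose that this fails for a pair $x\ne y$. Then:

$(*)$ whenever one of the two points obeys a code $C$, the value of $p_C$ at this point does not exceed its value at the other one.

Fix a rational $r$ with $0<2r\le\|x-y\|$. We construct $(\alpha_i,\lambda_i)$, $i\ge1$, such that both points obey every code $(r;\alpha_1,\dots,\alpha_i;\lambda_1,\dots,\lambda_i)$ and
$$d_{\alpha_i}(x-c_i)<r,\qquad d_{\alpha_i}(y-c_i)<r.\tag{1}$$

Assume that the first $i-1$ pairs have been chosen, and write $c=c_{i-1}$. At least one of the vectors $x-c$, $y-c$ has norm at least $r$. Among those which do, take one for which $\alpha_r$ is largest. By symmetry, we may assume that it is $x-c$. Put $\alpha_i=\alpha_r(x-c)$. Then $x$ obeys the extended code, whatever its last coefficient.

Taking this coefficient equal to $0$, we get from $(*)$ that
$$d_{\alpha_i}(y-c)\ge d_{\alpha_i}(x-c)\ge r.$$
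So $\alpha_r(y-c)$ is defined and is at least $\alpha_i$. By maximality, it equals $\alpha_i$. Hence $y$ also obeys the extended code, whatever its last coefficient.

Now choose $\lambda_i\in\mathbb Q$ with $d_{\alpha_i}(x-c_i)<r$. Applying $(*)$ at $y$, we obtain
$$d_{\alpha_i}(y-c_i)\le d_{\alpha_i}(x-c_i)<r.$$
This gives (1) and completes the construction.

For every $i$, we have $d_{\alpha_i}(x-c_i)<r\le d_{\alpha_{i+1}}(x-c_i)$, and therefore $\alpha_{i+1}<\alpha_i$. An infinite strictly decreasing sequence of ordinals cannot exist. □

**Proof of Theorem 3.1.** *Construction.* Let $\theta:\mathbb R\to[0,1]$ be a $C^\infty$ function equal to $0$ on $]-\infty,0]$ and to $1$ on $[1,+\infty[$. For a code $C$ and an integer $m\ge1$, put $\delta=1/m$ and
$$\beta_{C,m}(x)=\prod_{i=1}^k\theta\Big(\frac{r-3\delta-d_{\alpha_i+1}(x-c_{i-1})}{\delta}\Big)\,\theta\Big(\frac{d_{\alpha_i}(x-c_{i-1})-r+2\delta}{\delta}\Big).$$
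If $x$ obeys $C$ and $m$ is large enough, then $\beta_{C,m}=1$ on a neighborhood of $x$.

The *type* of $(C,m)$ is the list $(r,k,\lambda_1,\dots,\lambda_k,m)$. There are countably many types.

Let $(C,m)$ and $(C',m)$ be distinct pairs of the same type. Let $i$ be the first index at which their ordinals differ, say $\alpha_i<\alpha_i'$. The point $c=c_{i-1}$ is the same for both codes. If $\beta_{C,m}(x)\ne0$ and $\beta_{C',m}(y)\neq0$, then
$$d_{\alpha_i+1}(x-c)<r-3\delta,\qquad d_{\alpha_i+1}(y-c)\ge d_{\alpha'_i}(y-c)>r-2\delta .$$
Hence the supports of the functions $\beta_{C,m}$ of a given type are at mutual distance at least $\delta$.

For each type $T$, define
$$P_T=\sum\beta_{C,m},\qquad G_T=\sum\beta_{C,m}\arctan p_C,$$
the sums being taken over all pairs of type $T$. By Lemma 1.1, the summands belong to $\mathcal A$, with bounds depending only on $T$. Near each point, at most one summand is nonzero, and a segment of length one meets at most $m+1$ supports. Thus $P_T,G_T\in\mathcal A$. We multiply these countably many functions by positive constants to make them 1-Lipschitz, and enumerate them as $(u_j)$.

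*Property* (a). Label the two points and choose $C$ as in Lemma 3.1. Choose $m$ such that $\beta_{C,m}=1$ near $x$, and let $T$ be the type of $(C,m)$. Near $x$, we have $G_T=\arctan p_C$. By convexity,
$$p_C^\circ(x;y-x)\le p_C(y)-p_C(x)<0.$$
Since $\arctan$ has a positive continuous derivative, it follows that $G_T^\circ(x;y-x)<0$.

*Property* (b). Let $\ell(t)=x+tv$. If $u_j^\circ(\ell(t);v)<0$, then $(u_j)'_\ell(t)<0$. If $u_j^\circ(\ell(t);-v)<0$, then $(u_j)'_\ell(t)>0$. By (a), for any two distinct parameters, one of these situations occurs at one of them.

*Property* (c). Take two distinct points of $\gamma$, and choose $x,y,C,m,T$ as in the proof of (a). Suppose that $P_T$ is constant along $\gamma$. Its value is then $1$. Since the supports are separated and the path is connected, $\beta_{C,m}=1$ along $\gamma$. Hence $G_T(y)<G_T(x)$. So, in all cases, some $u=u_j$ is nonconstant along $\gamma$.

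The compact path meets only finitely many supports of type $T$. Therefore $u\circ\gamma$ is a smooth function of finitely many functions $q\circ\gamma$, with $q$ convex and Lipschitz. Since $u\circ\gamma$ is Lipschitz and nonconstant, there is $t_0\in\,]0,1[$ at which all these functions $q\circ\gamma$ are differentiable and $(u\circ\gamma)'(t_0)\ne0$.

It remains to check that each $q\circ\gamma$ is strictly differentiable at $t_0$. Put $v=\gamma'(t_0)$. The function $\lambda\mapsto q(\gamma(t_0)+\lambda v)$ is differentiable at $0$, with derivative $(q\circ\gamma)'(t_0)$. For $0<t-s\le\lambda$ and $z=\gamma(s)$, convexity gives
$$\frac{q(z)-q(z-\lambda v)}\lambda\le\frac{q(z+(t-s)v)-q(z)}{t-s}\le\frac{q(z+\lambda v)-q(z)}\lambda .$$
Moreover, $\gamma(t)=z+(t-s)v+o(t-s)$ as $s,t\to t_0$. Letting first $s,t\to t_0$ and then $\lambda\searrow0$, we obtain strict differentiability. By the chain rule, the difference quotients of $u\circ\gamma$ tend to $(u\circ\gamma)'(t_0)\neq0$ as $s,t\to t_0$. This proves (c). □

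## 4. Radially Nonconstant Lipschitz Functions

A weighted sum of the functions $u_j$ might still be constant on a segment, because its terms could cancel. We prevent this by making them oscillate at very different frequencies. On the real line, the result belongs to the same circle of ideas as Kohn's example (Ref. 13). The point here is that one function works on all the lines of an arbitrary normed space.

**Theorem 4.1.** On every real normed space $X$, there is a bounded 1-Lipschitz function $g$ with the following property. For every line $\ell$ and every difference $h:\mathbb R\to\mathbb R$ of two convex functions,
$$g_\ell'(t)\ne h'(t),\qquad\text{for almost every }t.$$

**Proof.** Let $(w_n)_{n\ge1}$ be a sequence in which each function $u_j$ of Theorem 3.1 occurs infinitely often. Put
$$a_n=2^{-n^2},\qquad\eta_n=4^{-n},\qquad\text{so that}\quad\sum_{i>n}a_i\le\eta_na_n.$$
Starting from $g_0=0$, choose successively an integer $N_n$ and a function $g_n$ such that
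$$N_n\ge \frac{n\,[1+V(g_{n-1})+V(w_n)]}{\eta_na_n},\qquad g_n=g_{n-1}+\frac{a_n}{N_n}\sin(N_nw_n).\tag{2}$$
This is possible, since $g_n\in\mathcal A$ by Lemma 1.1. The limit $g=\lim g_n$ is bounded and 1-Lipschitz, and $g-g_n$ is $\eta_na_n$-Lipschitz.

Fix $\ell$ and $h$. We regard all functions as functions of the parameter of $\ell$, and primes denote right derivatives. After a shift of the parameter, it suffices to show that
$$Z=\{t\in[0,1[\ :\ g\text{ is differentiable at }t\text{ and }g'(t)=h'(t)\}$$
is null. By Theorem 3.1(b), it is enough to prove this for
$$Z_{u,\sigma}=\{t\in Z:\ |u'(t)|\ge\sigma\},$$
where $u$ is one of the $u_j$ and $\sigma>0$.

Let $H=\operatorname{Var}(h',[0,1])<\infty$. Take $n$ with $w_n=u$ and $\eta_n\le\sigma/2$. Write $a,\eta,N$ for $a_n,\eta_n,N_n$, and put $\psi=g_{n-1}'-h'$. Then
$$\big|\psi(t)+a\cos(Nu(t))\,u'(t)\big|\le\eta a,\qquad\forall t\in Z.\tag{3}$$

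Divide $[0,1[$ into $N$ half-open intervals of length $1/N$. Call such an interval *good* if the oscillation of $\psi$ on it is at most $\eta a$ and that of $u'$ is at most $\eta$. The number of the other intervals is at most
$$[V(g_{n-1})+H+V(u)]/(\eta a).$$
By (2), their total length is at most $(1+H)/n$.

Let $J$ be a good interval which contains a point $t_0\in Z_{u,\sigma}$. For $t\in J\cap Z$, inequality (3) at $t$ and at $t_0$ yields
$$\big|\cos(Nu(t))\,u'(t)-\cos(Nu(t_0))\,u'(t_0)\big|\le3\eta .$$
Since $|u'(t)-u'(t_0)|\le\eta$ and $|u'(t_0)|\ge\sigma$, we deduce that
$$\big|\cos(Nu(t))-\cos(Nu(t_0))\big|\le4\eta/\sigma.\tag{4}$$

On $J$, the derivative $u'$ has constant sign and $\sigma/2\le|u'|\le1$. So $t\mapsto Nu(t)$ maps $J$ onto an interval of length at most $1$ and multiplies distances by at least $N\sigma/2$.

An interval of length at most $1$ splits into at most two intervals on which the cosine is monotone. On each of them, $|\cos s-\cos s'|\ge2|s-s'|^2/\pi^2$. Hence the points of such an interval where the cosine is within $\rho$ of a given number form a set of measure at most $2\pi\sqrt\rho$. By (4),
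$$\operatorname{meas}(J\cap Z)\le\frac2{N\sigma}\cdot2\pi\sqrt{4\eta/\sigma}.$$

Adding over all the intervals, we obtain
$$\operatorname{meas}Z_{u,\sigma}\le(1+H)/n+8\pi\sigma^{-3/2}2^{-n}.$$
Since $w_n=u$ for arbitrarily large $n$, this measure is zero. □

**Corollary 4.1.** Let $g$ be as in Theorem 4.1, let $F:X\to\mathbb R$ be convex, and let $\varepsilon\ne0$. On each line, the function $f=F+\varepsilon g$ has a nonzero derivative almost everywhere. Each level set of $f$ meets each line in a null set. In particular, $f$ and $g$ are r.n.c.

**Proof.** Apply Theorem 4.1 with $h=-F_\ell/\varepsilon$. The derivative of the locally Lipschitz function $f_\ell$ vanishes almost everywhere on each of its level sets, so these sets are null. The choice $F=0$, $\varepsilon=1$ gives the assertion for $g$. □

Theorem 4.1 of Ref. 2 splits the pseudoconvexity of an l.s.c. radially continuous function into two properties: quasiconvexity, and the fact that critical points are global minimizers. The next corollary shows that only the first one conflicts with the r.n.c. property.

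**Corollary 4.2.** Let $X$ be a Banach space, and let $0<\varepsilon<1$. There is an r.n.c. Lipschitz function $f$ on $X$ such that:

(i) every $x$ with $0\in\partial^{CR}f(x)$ is a global minimizer of $f$;

(ii) $\langle x^*-y^*,x-y\rangle\ge-2\varepsilon\|x-y\|$, for all $x^*\in\partial^{CR}f(x)$ and $y^*\in\partial^{CR}f(y)$.

**Proof.** Take $f=\|\cdot\|+\varepsilon g$. By the Clarke sum rule, every element of $\partial^{CR}f(x)$ is within $\varepsilon$ of a subgradient of the norm at $x$. This gives (ii). For $x\neq0$, these subgradients have norm one, so $0\notin\partial^{CR}f(x)$. Finally, $f(x)-f(0)\ge(1-\varepsilon)\|x\|$. □

## 5. Generic Lipschitz Functions

Let $\mathcal L$ be the set of 1-Lipschitz functions $X\to\mathbb R$, with the topology of uniform convergence on bounded sets. This space is completely metrizable.

**Theorem 5.1.** For every real normed space $X$, there is a dense $G_\delta$ subset $\mathcal G$ of $\mathcal L$ with the following property. If $f\in\mathcal G$ and $\gamma:[0,1]\to X$ is a nonconstant $C^1$ path, then $f\circ\gamma$ is neither nondecreasing nor nonincreasing. In particular, every $f\in\mathcal G$ is r.n.c.

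**Proof.** For integers $j,m\ge1$, let $\Gamma_{j,m}$ be the set of 1-Lipschitz paths $\gamma:[0,1/m]\to X$ such that $\|\gamma(t)\|\le m$ for all $t$ and
$$u_j(\gamma(t))-u_j(\gamma(s))\ge(t-s)/m,\qquad\forall s\le t.$$
By Theorem 3.1(c), every nonconstant $C^1$ path has a subpath which belongs to some $\Gamma_{j,m}$ after an affine change of parameter. This change may reverse the orientation.

We say that a function $\chi$ of a real variable *rises and falls by* $\eta$ if there are $s<t$ and $s'<t'$ with
$$\chi(t)-\chi(s)\ge\eta,\qquad\chi(t')-\chi(s')\le-\eta.$$
Let $\mathcal O_{j,m}$ be the set of $f\in\mathcal L$ for which there is $\eta>0$ such that $f\circ\gamma$ rises and falls by $\eta$ for all $\gamma\in\Gamma_{j,m}$. This set is open. By the Baire theorem, it suffices to prove that it is dense and to take $\mathcal G=\bigcap_{j,m}\mathcal O_{j,m}$.

Fix $f\in\mathcal L$, and write $u=u_j$, $\sigma=1/m$. For $0<\tau<1/4$ and $0<a\le\sigma^2/2$, put
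$$E=(1-4\tau)f,\qquad\delta=\tau a/32,\qquad b=\sigma\tau\delta/4 .$$
Let $\varphi:\mathbb R\to\mathbb R$ be the continuous function which, for each $k\in\mathbb Z$, equals $k\delta$ on $[k\delta,(k+\tau)\delta]$ and is affine on $[(k+\tau)\delta,(k+1)\delta]$. It is $(1-\tau)^{-1}$-Lipschitz, and $|\varphi(s)-s|\le\delta$. With $\omega_c(s)=\operatorname{dist}(s,c\mathbb Z)$, define
$$F=\varphi\circ E+\tau(\omega_a+2\omega_b)\circ u .$$
The Lipschitz constant of $F$ is at most
$$(1-4\tau)/(1-\tau)+3\tau\le1,$$
and $|F-E|\le a$. Hence $F\in\mathcal L$, and $F\to f$ in $\mathcal L$ as $\tau,a\to0$.

We claim that $F\circ\gamma$ rises and falls by $\tau b/2$ for every $\gamma\in\Gamma_{j,m}$.

*Case 1: the oscillation of $E\circ\gamma$ is at most $2\delta$.* The oscillation of $\varphi\circ E\circ\gamma$ is then at most $4\delta$. The function $u\circ\gamma$ increases by at least $\sigma^2\ge2a$, so it runs through a full period $[ka,(k+1)a]$ of $\omega_a$. Therefore $F\circ\gamma$ rises and falls by
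$$\tau a/2-4\delta-\tau b\ \ge\ \tau a/4\ \ge\ \tau b/2.$$

*Case 2: the oscillation of $E\circ\gamma$ exceeds $2\delta$.* Then $E(\gamma(t_0))=(k+\tau/2)\delta$ for some $t_0$ and some $k\in\mathbb Z$. Since $\tau\delta\le\sigma$, the domain of $\gamma$ contains an interval $I$ of length $\tau\delta/2$ with endpoint $t_0$. As $E\circ\gamma$ is 1-Lipschitz, $\varphi\circ E\circ\gamma$ is constant on $I$.

On $I$, the function $u\circ\gamma$ increases by at least $\sigma\tau\delta/2=2b$, so it runs through a full period $[ib,(i+1)b]$ of $\omega_b$. On the two halves of this period, $2\omega_b$ changes by $b$ and by $-b$, whereas $\omega_a$ changes by at most $b/2$ on each. So $F\circ\gamma$ rises and falls by $\tau b/2$.

Thus $F\in\mathcal O_{j,m}$, and this set is dense. □

**Corollary 5.1.** Let $g\in\mathcal G$. For every quasiconvex function $F:X\to\mathbb R$ and every $\varepsilon\neq0$, the function $F+\varepsilon g$ is r.n.c.

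**Proof.** Suppose that $F+\varepsilon g$ is constant on a segment. Then $F$ is continuous on this segment and attains its minimum there. By quasiconvexity, $F$ is monotone on either side of a minimizer. Hence $g$ is monotone on a subsegment, contrary to Theorem 5.1. □

## 6. Final Remarks

(i) Theorems 3.1, 4.1, and 5.1 use neither completeness nor any renorming assumption. The contrast with Theorem 2.1 comes from localization. By Lemma 2.1, countably many Lipschitz convex functions which detect all the segments of a ball force a strictly convex renorm. Each $u_j$ is built from convex functions only locally, on neighborhoods whose size depends on $j$.

(ii) The regularity of our functions is limited by Section 2. If $X$ has no strictly convex renorm, an r.n.c. function is not a difference of continuous convex functions on any ball. On $\ell_\infty^c(\Gamma)$, with $\Gamma$ uncountable, it is not weakly l.s.c.

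(iii) In Theorem 5.1, $C^1$ paths cannot be replaced by Lipschitz paths when $\dim X\ge2$. Suppose that a Lipschitz function is nonconstant on a two-dimensional disc. By the coarea formula, it has a level set of finite length which separates two points of the disc. Such a set contains a nondegenerate continuum, and a continuum of finite length contains a rectifiable arc.

(iv) Two refinements are not settled here. We do not know whether every normed space carries a Lipschitz function whose level sets meet each line in a countable set. Nor do we know whether, in every normed space, a generic element of $\mathcal L$ has difference quotients arbitrarily close to $1$ and to $-1$ on each segment.

## References

1. Diewert, W. E., *Alternative Characterizations of Six Kinds of Quasiconcavity in the Nondifferentiable Case with Applications to Nonsmooth Programming*, Generalized Concavity in Optimization and Economics, Edited by S. Schaible and W. T. Ziemba, Academic Press, New York, pp. 51–93, 1981.
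2. Aussel, D., *Subdifferential Properties of Quasiconvex and Pseudoconvex Functions: Unified Approach*, Journal of Optimization Theory and Applications, Vol. 97, pp. 29–45, 1998.
3. Day, M. M., *Strict Convexity and Smoothness of Normed Spaces*, Transactions of the American Mathematical Society, Vol. 78, pp. 516–528, 1955.
4. Bourgain, J., *$\ell^\infty/c_0$ Has No Equivalent Strictly Convex Norm*, Proceedings of the American Mathematical Society, Vol. 78, pp. 225–226, 1980.
5. Moltó, A., Orihuela, J., Troyanski, S., and Zizler, V., *Strictly Convex Renormings*, Journal of the London Mathematical Society, Vol. 75, pp. 647–658, 2007.
6. Orihuela, J., Smith, R. J., and Troyanski, S., *Strictly Convex Norms and Topology*, Proceedings of the London Mathematical Society, Vol. 104, pp. 197–222, 2012.
7. Borwein, J. M., and Wang, X., *Lipschitz Functions with Maximal Clarke Subdifferentials Are Generic*, Proceedings of the American Mathematical Society, Vol. 128, pp. 3221–3229, 2000.
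8. Borwein, J. M., Moors, W. B., and Wang, X., *Generalized Subdifferentials: A Baire Categorical Approach*, Transactions of the American Mathematical Society, Vol. 353, pp. 3875–3893, 2001.
9. Levin, M., *Bing Maps and Finite-Dimensional Maps*, Fundamenta Mathematicae, Vol. 151, pp. 47–52, 1996.
10. Aussel, D., Corvellec, J. N., and Lassonde, M., *Mean Value Property and Subdifferential Criteria for Lower Semicontinuous Functions*, Transactions of the American Mathematical Society, Vol. 347, pp. 4147–4161, 1995.
11. Stone, A. H., *Paracompactness and Product Spaces*, Bulletin of the American Mathematical Society, Vol. 54, pp. 977–982, 1948.
12. Moltó, A., Orihuela, J., Troyanski, S., and Valdivia, M., *A Nonlinear Transfer Technique for Renorming*, Lecture Notes in Mathematics, Vol. 1951, Springer, Berlin, 2009.
13. Kohn, R. V., *An Example Concerning Approximate Differentiation*, Indiana University Mathematics Journal, Vol. 26, pp. 393–397, 1977.
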